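\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs,bm}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Exp}{\mathscr{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sint}{\bm{\cdot}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\id}{\operatorname{id}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\lu}{\mathfrak{g}}
\newcommand{\bphi}{\bar\phi}
\newcommand{\hl}{\hat\lambda}
\newcommand{\tK}{\widetilde K}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
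\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[]{Dynamically optimal portfolios for submultiplicative divergence preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\v{C}ern\'y, Ruf, and Schweizer have shown that, with independent returns and no instantaneous arbitrage, the maximal monotone mean--variance (MMV) utility is finite, and then attained, exactly when the cumulative local utility is finite. MMV utility is the divergence preference with a quadratic penalty. Among all superlinear penalties $\phi$ with a continuous positive second derivative, we determine those for which the same criterion is valid: it holds in every such market if and only if $1+\phi$ is submultiplicative. No moments of returns are required, and an equivalent $\sigma$-martingale measure of finite divergence is constructed rather than assumed. In the submultiplicative case we also give bounds on the value that do not involve the number of assets, and we obtain an optimal strategy for dependent returns whose cumulative local value is bounded. The local values determine the global value only for power and entropic penalties. For these, value and strategy are explicit when returns are independent.
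\end{abstract}
\maketitle

\section{Introduction}

Consider a ticket that pays $1$ with probability $1/4$ and can be bought or sold for $1/2$. To an investor with monotone mean--variance (MMV) preferences and unit risk aversion, the right to trade it is worth $1/6$. The right to trade two independent such tickets in succession is worth $7/18$. In general, two independent opportunities worth $v_1$ and $v_2$ are together worth $v_1+v_2+2v_1v_2$, whatever their payoffs. This rule depends delicately on the preferences. We shall meet an investor whose attitude to large losses differs from MMV only by a logarithmic factor, and to whom two independent tickets can each be worth less than a cent but together more than a million dollars.

The continuous-time form of the compounding rule is the main theorem of \v{C}ern\'y, Ruf, and Schweizer \cite[Subsection~2.6]{crs}. For independent returns without instantaneous arbitrage, they maximize a local expected utility at each instant and accumulate the maxima over time. If the total is finite, an optimal strategy exists and is explicit. If it is infinite, so is the MMV utility of trading, and there is a free lunch.

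Our aim is to find out for which preferences this theorem is true. MMV utility is one of the divergence preferences of Maccheroni, Marinacci, and Rustichini \cite{mmr}, which evaluate a bounded payoff $W$ by
\[
\inf_{\Q\ll\P}\bigl\{\E^\Q[W]+D(\Q)\bigr\},\qquad D(\Q)=\E\Bigl[\phi\Bigl(\frac{\d\Q}{\d\P}\Bigr)\Bigr],
\]
for a convex penalty $\phi$. By Ben-Tal and Teboulle \cite{bt}, this quantity equals
\begin{equation}\label{eq:V}
V(W)=\sup_{\eta\in\R}\bigl\{\eta+\E[g(W-\eta)]\bigr\},\qquad g(x)=\inf_{y\geq0}\{xy+\phi(y)\},
\end{equation}
and we take \eqref{eq:V} as the definition for all real-valued $W$. The standard penalties are
\begin{equation}\label{eq:power}
\phi_q(y)=\frac{y^q-1-q(y-1)}{q(q-1)},\quad q>1,\qquad\qquad \phi_1(y)=y\log y-y+1.
\end{equation}
Here $q=2$ gives MMV utility and $q=1$ gives entropic utility. The argument of \cite{crs} uses the homogeneity of the quadratic, which makes the optimal strategy myopic. A general penalty has no such scaling. The property that takes its place turns out to be \emph{submultiplicativity} of $\bphi=1+\phi$:
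\begin{equation}\tag{S}\label{S}
\text{there is $C<\infty$ such that }\quad \bphi(yz)\leq C\bphi(y)\bphi(z),\qquad y,z\geq0.
\end{equation}

The paper is organized as follows. Subsection~\ref{SS:setup} states the two standing assumptions, namely regularity of $\phi$ and the instantaneous no-arbitrage condition of \cite{crs}. Under these assumptions, the rest of Section~\ref{S:2} shows the following.
\begin{enumerate}[(a)]
\item Locally in time, the drift of returns can be removed by an equivalent change of measure whose divergence is arbitrarily close to the local value of trading (Subsection~\ref{SS:local}).
\item Under \eqref{S}, the global value is bounded above and below by cumulative local quantities, with constants that depend only on the preferences (Subsection~\ref{SS:bounds}). Independence is not used here.
\item Under \eqref{S} and with independent returns, finite cumulative local utility is equivalent to each of the following: finite value; existence of an optimal admissible strategy; existence of an equivalent $\sigma$-martingale measure of finite divergence. For every penalty that violates \eqref{S}, all three equivalences fail in a market with one risky asset (Subsection~\ref{SS:optimal}). This is the main result.
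\item The explicit formulae of \cite{crs} extend to the family \eqref{eq:power}. For no other penalty is the global value a function of the local values (Subsection~\ref{SS:explicit}).
\end{enumerate}
The main theorem of \cite{crs} is the case $\phi=\phi_2$ of (c) and (d). Section~\ref{S:3} draws economic consequences, including for markets with infinitely many assets. Section~\ref{S:4} gives examples, Section~\ref{S:5} discusses earlier work, and Section~\ref{S:6} concludes. The proofs are collected in the appendices.

\section{Dynamic portfolio selection with divergence preferences}\label{S:2}

\subsection{Preferences, asset prices, and admissibility}\label{SS:setup}
Assumptions~\ref{A:phi} and \ref{A:NA} are in force throughout. Condition \eqref{S} is imposed only where stated.

\begin{assumption}\label{A:phi}
The penalty $\phi:[0,\infty)\to[0,\infty)$ is continuous. On $(0,\infty)$ it is twice continuously differentiable with $\phi''>0$. Moreover, $\phi(1)=\phi'(1)=0$, $\phi''(1)=1$, and $\phi(y)/y\to\infty$ as $y\to\infty$.
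\end{assumption}

The requirement $\phi''(1)=1$ only fixes the unit of wealth. The utility $g$ in \eqref{eq:V} is concave, non-decreasing, and continuously differentiable, and the infimum defining $g(x)$ is attained at $y=g'(x)$. On the interval $\{g'>0\}$, the function $g'$ is the inverse of $-\phi'$ and is itself continuously differentiable. One has $g(0)=0$, $g'(0)=-g''(0)=1$, $g'(-\infty)=\infty$, and $g\leq\id\wedge\phi(0)$, where $\id(x)=x$. The loss function $\Phi(x)=-g(-x)$, $x\geq0$, satisfies Young's inequality
\begin{equation}\label{eq:young}
xy\leq\Phi(x)+\phi(y),\qquad x,y\geq0.
\end{equation}

We work on $[0,T]$, $T<\infty$, with a filtration satisfying the usual conditions. Interest is zero, and the cumulative yield of the risky assets is an $\R^d$-valued semimartingale $R$ with $R_0=0$. The set of predictable row vectors that integrate $R$ is $L(R)$, and $\vartheta\sint R$ is the stochastic integral. For a real semimartingale $X$ with $X_0=0$ and a continuous function $\xi$ that vanishes at $0$ and is $C^2$ near $0$, we write
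\[
\xi\circ X=\xi'(0)X+\tfrac12\xi''(0)[X,X]^c+\sum_{t\leq\cdot}\bigl(\xi(\Delta X_t)-\xi'(0)\Delta X_t\bigr),
\]
as in \cite{crs}. The stochastic exponential is denoted by $\Exp$.

Let $(b,c,F)$ be the differential characteristics of $R$ for the truncation $h(x)=x\ind{|x|\leq1}$, relative to a predictable non-decreasing process $A$ with $A_0=0$. Passing to $A/(1+A)$, we arrange that $A_T\leq1$. We use the version from \cite[II.2.9]{js}. Thus on $\{\Delta A>0\}$ one has $c=0$ and $b=\int h\,\d F$, and
\[
G=\Delta A\,F+\bigl(1-\Delta A\,F(\R^d)\bigr)\delta_0
\]
is the conditional law of $\Delta R$ given the strict past. If $R$ has independent increments, then $A$ and $(b,c,F)$ are taken deterministic \cite[II.4.15]{js}. Relations between predictable objects are understood $(\P\otimes A)$-almost everywhere.

If $\lambda\in L(R)$ and $\int|\xi(\lambda x)|\ind{|\lambda x|>1}F(\d x)$ integrates $A$, then by \cite[Appendix~D]{crs} the process $\xi\circ(\lambda\sint R)$ is special with drift rate
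\begin{equation}\label{eq:drift}
\xi'(0)\lambda b+\tfrac12\xi''(0)\lambda c\lambda^\top+\int\bigl(\xi(\lambda x)-\xi'(0)\lambda h(x)\bigr)F(\d x).
\end{equation}
The next assumption is an equivalent form of the no-arbitrage condition in \cite[Subsection~2.1]{crs}.

\begin{assumption}\label{A:NA}
There is no instantaneous arbitrage, i.e., for all $\lambda\in\R^d$,
\begin{equation}\label{eq:NA}
\Bigl(\lambda c=0,\ \ F(\lambda x<0)=0,\ \ \lambda b\geq\int\lambda h\,\d F\Bigr)\ \Longrightarrow\ \bigl(F(\lambda x\neq0)=0,\ \ \lambda b=0\bigr).
\end{equation}
\end{assumption}

\begin{definition}
The maximal loss of $\vartheta\in L(R)$ is $L^\vartheta=\sup_{t\leq T}(\vartheta\sint R_t)^-$. We call $\vartheta$ admissible, and write $\vartheta\in\Theta$, if $\E[\Phi(\eps L^\vartheta)]<\infty$ for some $\eps>0$. The value of trading is
\[
v=\sup_{\vartheta\in\Theta}V(\vartheta\sint R_T)\in[0,\infty],
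\]
and a strategy in $\Theta$ that attains this supremum is called optimal.
\end{definition}

The set $\Theta$ is a convex cone. For $\phi=\phi_2$ it is defined by $L^\vartheta\in L^2$ and is thus the class used in \cite{crs}. Initial wealth is omitted because $V(x+W)=x+V(W)$. Write $\cM$ for the set of $\sigma$-martingale measures $\Q\sim\P$ for $R$ with $D(\Q)<\infty$. The following standard facts are verified in Appendix~\ref{appx:A}.

\begin{lemma}\label{L:basic}
\begin{enumerate}[(1)]
\item\label{basic1} $V(W)<\infty$ for every real-valued random variable $W$.
\item\label{basic2} Let $\Q\in\cM$. If $L^\vartheta\in L^1(\Q)$, which is the case for all $\vartheta\in\Theta$, then $\vartheta\sint R$ is a $\Q$-supermartingale. Furthermore, $v\leq D(\Q)$.
\item\label{basic3} Let $\Q\sim\P$ and let $\mathcal G$ be a $\sigma$-algebra for which $\d\Q/\d\P$ is measurable. Suppose that for every bounded $\mathcal G$-measurable $W$ there is $\vartheta\in\Theta$ with $\vartheta\sint R_T=W-\E^\Q[W]$. Then $v\geq D(\Q)$.
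\end{enumerate}
\end{lemma}

\subsection{Local value}\label{SS:local}
The local expected utility is the predictable function
\begin{equation}\label{eq:lu}
\lu(\lambda)=\lambda b-\tfrac12\lambda c\lambda^\top+\int\bigl(g(\lambda x)-\lambda h(x)\bigr)F(\d x)\in[-\infty,\infty),\qquad\lambda\in\R^d.
\end{equation}
Put $\tk=\sup_\lambda\lu(\lambda)$. At a predictable jump, $\tk\Delta A=\sup_\lambda\int g(\lambda x)G(\d x)$ is a one-period expected utility. We also need its cash-invariant counterpart. Let $\kappa=\tk$ on $\{\Delta A=0\}$, and
\[
\kappa\,\Delta A=\sup_{\lambda,\eta}\Bigl\{\eta+\int g(\lambda x-\eta)G(\d x)\Bigr\}\qquad\text{on }\{\Delta A>0\}.
\]

\begin{definition}
The $[0,\infty]$-valued processes $\tK=\int_0^\cdot\tk\,\d A$ and $K=\int_0^\cdot\kappa\,\d A$ are the \emph{cumulative local utility} and the \emph{cumulative local value}, respectively.
\end{definition}

These processes do not depend on the choice of $A$. The next two statements are proved in Appendix~\ref{appx:B}.

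\begin{proposition}\label{P:local}
The rates $\tk$ and $\kappa$ have predictable versions, $0\leq\tk\leq\kappa<\infty$, and there is a predictable $\hl$ with $\lu(\hl)=\tk$. For each $\eps>0$ there are a predictable column vector $\beta$ and a predictable function $Y>0$ on $\R^d$ such that, with all integrals absolutely convergent,
\begin{enumerate}[(1)]
\item on $\{\Delta A=0\}$ one has $Y(0)=1$ and
\begin{equation}\label{eq:girsanov}
b+c\beta+\int\bigl(xY(x)-h(x)\bigr)F(\d x)=0,\qquad\tfrac12\beta^\top c\beta+\int\phi(Y)\,\d F\leq\kappa+\eps;
\end{equation}
\item on $\{\Delta A>0\}$ one has $\beta=0$ and
\[
\int Y\,\d G=1,\qquad\int xY(x)G(\d x)=0,\qquad\int\phi(Y)\,\d G\leq(\kappa+\eps)\Delta A.
\]
\end{enumerate}
If $R$ has independent increments, all these objects can be chosen deterministic.
\end{proposition}

\begin{lemma}\label{L:KK}
Assume \eqref{S}. There are $u_0>0$ and $C\geq1$, depending only on $\phi$, such that $\kappa\leq C\tk$ on $\{\tk\Delta A\leq u_0\}$. Consequently, $\{K_T<\infty\}=\{\tK_T<\infty\}$ almost surely.
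\end{lemma}

\subsection{From local to global value}\label{SS:bounds}
The next theorem replaces the compounding identity of \cite{crs} by two inequalities. It does not need independent increments, and its constants involve neither the market nor $d$. The proof is in Appendix~\ref{appx:C}.

\begin{theorem}\label{T:bounds}
Assume \eqref{S}.
\begin{enumerate}[(1)]
\item\label{upper} There is $C<\infty$, depending only on $\phi$, such that if $K_T\leq k$ for a constant $k$, then
\[
v\leq\inf_{\Q\in\cM}D(\Q)\leq\e^{Ck}-1.
\]
If in addition $R$ has independent increments, it also has them under some $\Q\in\cM$.
\item\label{lower} For every $a>0$ there is $\eps_a>0$, depending only on $\phi$ and $a$, such that
\[
v\geq a\wedge\bigl(\eps_a\essinf\tK_T\bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Optimal portfolios}\label{SS:optimal}
For utility functions on the real line, an optimizer usually has to be sought in a class larger than $\Theta$; see Biagini and \v{C}ern\'y \cite[Section~1.3]{bc}. A bounded local value makes this enlargement unnecessary. The proofs for this subsection are in Appendix~\ref{appx:D}.

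\begin{theorem}\label{T:exist}
Assume \eqref{S}. If $K_T$ is bounded, then $\Theta$ contains an optimal strategy.
\end{theorem}

The following two theorems form the main result.

\begin{theorem}\label{T:main}
Assume \eqref{S} and let $R$ have independent increments. The following are equivalent.
\begin{enumerate}[(i)]
\item\label{m1} The cumulative local utility is finite, i.e., $\int_0^T\lu_t(\hl_t)\,\d A_t<\infty$.
\item\label{m2} $v<\infty$.
\item\label{m3} There is an optimal strategy in $\Theta$.
\item\label{m4} There is an equivalent $\sigma$-martingale measure $\Q$ with $D(\Q)<\infty$.
\end{enumerate}
If these conditions fail, there are $\vartheta^n\in\Theta$ such that
\begin{equation}\label{eq:lunch}
\lim_{n\to\infty}\E\bigl[\Phi\bigl(a(1-\vartheta^n\sint R_T)^+\bigr)\bigr]=0\qquad\text{for every }a>0.
\end{equation}
\end{theorem}

\begin{theorem}\label{T:sharp}
Suppose \eqref{S} fails. Then there is a real-valued $R$ with independent increments, bounded jumps, and an equivalent martingale measure, for which $K_T<\infty$ and $v=\infty$. In this market, condition \ref{m1} of Theorem~\ref{T:main} holds while \ref{m2}--\ref{m4} all fail.
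\end{theorem}

\subsection{Explicit solutions}\label{SS:explicit}
The penalties $\phi_q$ satisfy \eqref{S}. Put $r=q-1$ and, when $K_T<\infty$,
\[
\Gamma=\frac{\Exp(qrK)_T-1}{qr}\quad\text{if }q>1,\qquad\qquad\Gamma=K_T\quad\text{if }q=1.
\]

\begin{theorem}\label{T:explicit}
Let $\phi=\phi_q$ with $q\geq1$. Suppose that $K_T<\infty$ and that $\Gamma$ is deterministic; the latter is automatic for independent increments. Then
\[
v=\Gamma=\inf_{\Q\in\cM}D(\Q),
\]
and an optimal strategy is
\begin{equation}\label{eq:strategy}
\hat\vartheta=(1+qrv)\,\hl\,\Exp\bigl(-((r\id)\wedge1)\circ(\hl\sint R)\bigr)_-.
\end{equation}
Moreover, $1+qrv=\Exp(-q\tK)_T^{-r}$ if $q>1$, and $v=-\log\Exp(-\tK)_T$ if $q=1$.
\end{theorem}

For the converse, call a jump $\ind{B}-py$ of $R$ at a fixed date a \emph{binomial step} with parameters $(p,y)$ if $p=\P[B]$ and $py$ both lie in $(0,1)$. Its unique martingale density equals $y$ on $B$ and $(1-py)/(1-p)$ off $B$. Finitely many independent binomial steps with densities $Z_1,\ldots,Z_n$ form a complete market in their natural filtration. By Lemma~\ref{L:basic}, in such a market
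\begin{equation}\label{eq:binomial}
\text{the $i$-th jump of $K$ equals }\E[\phi(Z_i)],\qquad v=\E[\phi(Z_1\cdots Z_n)].
\end{equation}

\begin{theorem}\label{T:rigid}
Suppose that, among markets consisting of two independent binomial steps, $v$ is a function of the two jumps of $K$. Then $\phi=\phi_q$ for some $q\geq1$.
\end{theorem}

Both theorems are proved in Appendix~\ref{appx:E}.

\section{Economic implications}\label{S:3}

\subsection{Compounding of local opportunities}
For $q=2$, the quantity $2v$ is the maximal squared monotone Sharpe ratio and $2K$ is its cumulative local version \cite[Section~3]{crs}. Theorem~\ref{T:explicit} then reads $1+2v=\Exp(2K)_T$. It also yields a fact about MMV itself. With independent returns, a finite monotone Sharpe ratio and Assumption~\ref{A:NA} together imply that an \emph{equivalent} $\sigma$-martingale measure with square-integrable density exists, and $2v$ is the infimum of the variances of such densities. This is so even though the dual optimizer of \cite{crs} need be neither equivalent nor a $\sigma$-martingale measure.

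With independent returns, divergence preferences fall into three groups. For the family \eqref{eq:power}, local values compound exactly, at the rate $q(q-1)$. For the other penalties satisfying \eqref{S}, local values no longer determine the global value, but they decide whether it is finite. Without \eqref{S}, finitely much local value is compatible with infinite global value. The reason is that the price of two rare events occurring together can matter far more to the investor than the prices of the two events separately.

\subsection{Large markets}
Because the bounds in Theorem~\ref{T:bounds} are free of $d$, they survive the passage to infinitely many assets. Let $(R^i)_{i\in I}$ be an arbitrary family such that, for every finite $J\subset I$, the vector $R^J$ is a semimartingale with independent increments satisfying Assumption~\ref{A:NA}. Each strategy trades finitely many assets. Accordingly, put $v=\sup_Jv^J$ and $K_t=\sup_JK^J_t$.

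\begin{corollary}\label{C:large}
Assume \eqref{S}. In the market just described, $v<\infty$ if and only if $K_T<\infty$. If $\phi=\phi_q$ and $K_T<\infty$, then $v=\Gamma$.
\end{corollary}
\begin{proof}
If $K_T<\infty$, apply Theorem~\ref{T:bounds}\ref{upper} to each $J$. Conversely, let $v<a<\infty$. Theorem~\ref{T:bounds}\ref{lower} gives $\tK^J_T\leq a/\eps_a$. A position held at a single date is admissible whenever its utility exceeds $-\infty$, so all jumps of $K^J$ are at most $a$. Lemma~\ref{L:KK} now yields $K^J_T\leq(C\vee(a/u_0))\tK^J_T$, which is bounded uniformly in $J$.

For $J\subset J'$ the function $K^{J'}-K^J$ is non-decreasing. Hence so is $K-K^J$ when $K_T<\infty$, and
\[
\Exp(qrK^J)_T\leq\Exp(qrK)_T\leq\Exp(qrK^J)_T\,\e^{qr(K_T-K^J_T)}.
\]
The last claim follows from Theorem~\ref{T:explicit}.
\end{proof}

\section{Examples}\label{S:4}
Example~\ref{E:1} lists penalties covered by Theorem~\ref{T:main}. Example~\ref{E:2} shows how close MMV is to preferences for which that theorem fails. Example~\ref{E:3} shows that, for dependent returns, boundedness of $K_T$ cannot be replaced by a moment condition.

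\begin{example}\label{E:1}
Condition \eqref{S} depends only on the order of growth of $\phi$. It holds whenever $\bphi(y)\asymp(1+y)^q\log^a(\e+y)$ with $q\geq1$ and $a\geq0$, where $\asymp$ means that the ratio is bounded above and away from zero. In particular, it holds for every proper mixture of the entropic and MMV penalties. For such a mixture Theorem~\ref{T:main} applies, although by Theorem~\ref{T:rigid} there is no compounding formula.
\end{example}

\begin{example}\label{E:2}
Let $T=1$ and $R_t=N_t-\int_0^ty(s)\,\d s$, where $N$ is a unit-rate Poisson process in its own filtration and $y>0$ is integrable. Then $\lu_t(\lambda)=g(\lambda)-\lambda y(t)$, so that $K_1=\int_0^1\phi(y(t))\,\d t$. The market is complete. Its martingale density is a constant times the product of the values of $y$ at the jump times of $N$.

Now take $\phi''(y)=\log2/\log(1+y)$, so that $\bphi(y)\asymp(1+y)^2/\log(\e+y)$, and let $y(t)=t^{-1/2}(\log(\e/t))^{-1/4}$. The substitution $u=\log(\e/t)$ shows that $K_1<\infty$, because $\int_1^\infty u^{-3/2}\d u<\infty$. On the other hand, the event $\{N_1=2\}$ makes an infinite contribution to $D(\Q)$, because
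\[
\int_0^1\!\!\int_0^1\bphi\bigl(y(s)y(t)\bigr)\,\d s\,\d t\asymp\int_1^\infty\!\!\int_1^\infty\frac{\d u\,\d w}{\sqrt{uw}\,(u+w)}=\infty.
\]
Thus $v=\infty$ by Lemma~\ref{L:basic}\ref{basic3}. This penalty violates \eqref{S}, and the proof of Theorem~\ref{T:sharp} supplies the two tickets mentioned in the introduction.
\end{example}

\begin{example}\label{E:3}
Let $\phi=\phi_2$ and fix dates $0<t_1<t_2<\cdots<T$. At $t_{2n-1}$ place a binomial step, independent of the past, with event $B_n$ and parameters $y_n\geq2$ and $p_n=2^{-n}y_n^{-2}$. At $t_{2n}$, and only on $B_n$, place a further independent step whose density has second moment $4^n$. Then $K_T\leq1+\sum_n4^n\ind{B_n}$. Given any increasing $\Psi:[0,\infty)\to[0,\infty)$, sufficiently large $y_n$ ensure $\E[\Psi(K_T)]<\infty$. Yet the $n$-th pair of steps is a complete market whose density has second moment at least $p_ny_n^24^n=2^n$. Hence $v=\infty$.
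\end{example}

\section{Related studies}\label{S:5}

\subsection{Divergence preferences}
The preferences are axiomatized in \cite{mmr}, and the MMV case is developed in \cite{mmrt}. \v{C}ern\'y \cite{cerny} uses \eqref{eq:V} to study MMV portfolios in semimartingale models. More recently, \v{C}ern\'y, Ruf, and Schweizer \cite{crs2} have examined the representation \eqref{eq:V} for general divergences, including power families, and its use in complete markets with a given pricing measure. The question studied here is whether the characteristics of returns decide if the dynamic problem has a solution.

\subsection{Local utility}
Local utility originates with Kallsen \cite{kallsen}. The closest antecedents of this paper are \cite{crs} and \v{C}ern\'y and Ruf \cite{cr}. The latter prove, for general utilities and semimartingales, that a local optimizer exists under Inada conditions. They also prove that, under reasonable asymptotic elasticity, it integrates $R$ when the cumulative local utility is finite. The existence of $\hl$ in Proposition~\ref{P:local} and its integrability in Theorem~\ref{T:explicit} are special cases of their results; short proofs are included for completeness. Our results concern the global problem, in which $\hl$ is in general not optimal. Example~\ref{E:2} shows that reasonable asymptotic elasticity does not suffice there.

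\subsection{Minimal martingale measures}
For L\'evy models, power penalties are treated in \cite{jkm,bn} and entropy in \cite{es}. Fujiwara \cite{fujiwara} considers entropy for independent increments. Minimizing a divergence locally in time is the idea behind the minimal Hellinger measures of Choulli, Stricker, and Li \cite{csl}. Kardaras \cite{kardaras} derives martingale measures from a local no-arbitrage condition in L\'evy models. The form of Theorem~\ref{T:explicit} is to be expected from these works, and our verification of \eqref{eq:strategy} is adapted from \cite{crs}. Theorem~\ref{T:rigid} is in the spirit of R\'enyi's characterization of divergences by their behaviour on products \cite{renyi}. Cawston and Vostrikova \cite{cv} single out the power family through preservation of the L\'evy property.

\subsection{Existence of optimal strategies}
The class $\Theta$ consists of the tame strategies of \cite{bc}. That paper uses the compactness theorem of Delbaen and Schachermayer \cite{ds} to find an optimizer in a larger class, under assumptions on $\sigma$-martingale measures; see also R\'asonyi \cite{rasonyi}. We use the same tool. The additional step is an a priori bound on the maximal loss, which ends with Dellacherie's Orlicz form of Doob's inequality \cite{dellacherie}. Theorem~\ref{T:exist} is a counterpart of the existence results in quadratic hedging under a bounded mean--variance tradeoff \cite{ms}.

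\subsection{Submultiplicative functions}
Condition \eqref{S} is the $\Delta'$-condition of Orlicz space theory \cite{kr}, whose role for products of independent factors is classical \cite{ando}. In probability, submultiplicativity is the hypothesis under which generalized moments of a L\'evy process can be read off its L\'evy measure, a result of Kruglov and Sato \cite[Theorem~25.3]{sato}. Theorem~\ref{T:main} may be viewed as an analogue for optimally controlled wealth. Smoothing followed by a Gronwall estimate, as in our upper bound, is used for such moments in \cite{bks}.

\section{Conclusions}\label{S:6}
Under Assumptions~\ref{A:phi} and \ref{A:NA}, we have found the exact range of validity of both parts of the theorem of \v{C}ern\'y, Ruf, and Schweizer. Its criterion for finiteness and existence holds precisely when $1+\phi$ is submultiplicative. A compounding formula holds precisely for power and entropic penalties.

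Some questions are left open. Outside the family \eqref{eq:power}, we prove that an optimal strategy exists but give no formula for it. For dependent returns, our results decide finiteness of the value only when $K_T$ is bounded or almost surely infinite. For infinitely many assets, we treat the value but not its attainment.

\appendix

\section{Preferences and admissibility}\label{appx:A}
In the appendices, the constant $C$ may change from line to line. Unless stated otherwise, it depends only on $\phi$.

\begin{proof}[Proof of Lemma~\ref{L:basic}]
\ref{basic1}: Choose $n$ with $\P[W\leq n]>0$. Then
\[
\eta+\E[g(W-\eta)]\leq\eta+\phi(0)+\P[W\leq n]\,g(n-\eta).
\]
The right-hand side is continuous in $\eta$ and tends to $-\infty$ as $|\eta|\to\infty$.

\ref{basic2}: Write $Z=\d\Q/\d\P$. By \eqref{eq:young}, $\eps L^\vartheta Z\leq\Phi(\eps L^\vartheta)+\phi(Z)$, so $L^\vartheta\in L^1(\Q)$ for $\vartheta\in\Theta$. By the Ansel--Stricker theorem \cite{as}, a $\sigma$-martingale starting at $0$ and bounded below by an integrable random variable is a local martingale. By Fatou's lemma it is a supermartingale. The last claim follows on taking expectations in $\eta+g(W-\eta)\leq\eta+(W-\eta)Z+\phi(Z)$ with $W=\vartheta\sint R_T$.

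\ref{basic3}: The choice $\eta=-\E^\Q[W]$ gives $v\geq\E[g(W)-WZ]$. For $W=(-n)\vee(-\phi'(Z))\wedge n$, the integrand equals $\max_{|x|\leq n}\{g(x)-xZ\}\geq0$, which increases to $\phi(Z)$.
\end{proof}

For a convex function $\psi$ on $[0,\infty)$ that is differentiable on $(0,\infty)$, let
\[
\delta_\psi(z,y)=\psi(zy)-\psi(z)-z\psi'(z)(y-1),\qquad z>0,\ y\geq0.
\]
The first of the next two lemmas compares the utility near an arbitrary wealth level with the utility near zero.

\begin{lemma}\label{L:compare}
Assume \eqref{S} and let $I\subset(0,\infty)$ be compact. There are $0<\mu_1\leq\mu_2<\infty$ such that, whenever $z=g'(x)\in I$ and $s\in\R$,
\begin{align}
g(x+\mu s/z)-g(x)&\geq\mu\,g(s),\qquad 0\leq\mu\leq\mu_1,\label{eq:below}\\
g(x+\mu_2s/z)-g(x)&\leq\mu_2\,g(s).\label{eq:above}
\end{align}
\end{lemma}
\begin{proof}
The ratio $\delta_\phi(z,y)/\phi(y)$, given the value $z^2\phi''(z)$ at $y=1$, is continuous and positive on $I\times[0,\infty)$. By superlinearity, $\delta_\phi(z,y)/\bphi(zy)\to1$ as $y\to\infty$, uniformly in $z\in I$. By \eqref{S},
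\[
\frac1{C\bphi(1/z)}\leq\frac{\bphi(zy)}{\bphi(y)}\leq C\bphi(z).
\]
Hence $\mu_1\phi(y)\leq\delta_\phi(z,y)\leq\mu_2\phi(y)$ on $I\times[0,\infty)$ for suitable $\mu_1$ and $\mu_2$. Since $x=-\phi'(z)$ and $g(x)=xz+\phi(z)$, we have
\[
g(x+\mu s/z)-g(x)=\inf_{y\geq0}\{\mu sy+\delta_\phi(z,y)\},
\]
and both inequalities follow.
\end{proof}

\begin{lemma}\label{L:smooth}
Assume \eqref{S}. There is a convex function $\psi\geq\bphi$, of class $C^2$ on $(0,\infty)$, such that
\[
\delta_\psi(z,y)\leq C\psi(z)\phi(y)\quad\text{and}\quad\phi(y)\leq C\delta_\psi(1,y),\qquad z>0,\ y\geq0.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be a smooth probability density on $\R$ with mean $1$ and support in $[\frac12,2]$, and set $\psi(z)=\int\bphi(zs)\pi(s)\,\d s$. Then $\psi''>0$, and $\psi\geq\bphi$ by Jensen's inequality. Differentiating $\psi(z)=z^{-1}\int\bphi(u)\pi(u/z)\,\d u$ and using \eqref{S}, we obtain
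\[
z^j|\psi^{(j)}(z)|\leq C\max_{s\in[1/2,2]}\bphi(zs)\leq C\bphi(z),\qquad j=0,1,2.
\]
For $y\in[\frac12,2]$, Taylor's formula and \eqref{S} now give $\delta_\psi(z,y)\leq C\bphi(z)(y-1)^2\leq C\bphi(z)\phi(y)$. For all other $y$ one has $\bphi(y)+|y-1|\leq C\phi(y)$, and therefore
\[
\delta_\psi(z,y)\leq\psi(zy)+z|\psi'(z)||y-1|\leq C\bphi(z)\phi(y).
\]
Finally, $\delta_\psi(1,y)/\phi(y)$ extends to a positive continuous function on $[0,\infty)$ whose lower limit at infinity is at least $1$.
\end{proof}

\section{Local value}\label{appx:B}

\begin{lemma}\label{L:triplet}
Let $(b,c,F)$ be a L\'evy triplet satisfying \eqref{eq:NA}, and define $\lu$ by \eqref{eq:lu}. Then $\lu$ attains a finite maximum. For each $\eps>0$, \eqref{eq:girsanov} holds with $\max\lu$ in place of $\kappa$ for some pair $(\beta,Y)$ with $Y>0$ and $Y(0)=1$. This pair can be taken as a finite convex combination of a sequence $(\beta_i,Y_i)_{i\in\N}$ that does not depend on the triplet.
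\end{lemma}
\begin{proof}
Step 1: Let $(\beta_i,Y_i)$ enumerate the pairs $(-\ell^\top,Y^{\ell,n})$ with $\ell\in\mathbb Q^d$ and $n\geq2$, where
\[
Y^{\ell,n}(x)=\ind{|x|\leq1/n}+\Bigl(g'(\ell x)\vee\frac1n\Bigr)\ind{1/n<|x|\leq n}+\frac1{|x|}\ind{|x|>n}.
\]
Put
\[
b_i=b+c\beta_i+\int(xY_i-h)\,\d F,\qquad H_i=\tfrac12\beta_i^\top c\beta_i+\int\phi(Y_i)\,\d F.
\]
Both integrands are bounded and vanish near $0$. We claim that
\begin{equation}\label{eq:infrep}
\lu(\lambda)=\inf_i\,(\lambda b_i+H_i),\qquad\lambda\in\R^d.
\end{equation}
The inequality ``$\leq$'' follows from $g(w)\leq wy+\phi(y)$ and $-\frac12\lambda c\lambda^\top\leq\lambda c\beta+\frac12\beta^\top c\beta$.

For fixed $n$, the quantities $b_i$ and $H_i$ are continuous in $\ell$ by bounded convergence. To prove ``$\geq$'' we may therefore take $\ell=\lambda$. Then $\lambda b_i+H_i$ equals
\begin{align*}
&\lambda b-\tfrac12\lambda c\lambda^\top+\int_{1/n<|x|\leq n}\bigl(g(\lambda x)-\lambda h(x)\bigr)F(\d x)\\
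&\quad+\int_{|x|>n}\Bigl(\frac{\lambda x}{|x|}+\phi\Bigl(\frac1{|x|}\Bigr)\Bigr)F(\d x)
+\int_{1/n<|x|\leq n}\Bigl(\frac{\lambda x}n+\phi\Bigl(\frac1n\Bigr)-g(\lambda x)\Bigr)\ind{g'(\lambda x)<1/n}F(\d x).
\end{align*}
As $n\to\infty$, the first line tends to $\lu(\lambda)$, also when this is $-\infty$. The two integrands in the second line are bounded by $|\lambda|+\phi(0)$, and they are carried by the set $\{|x|>1\}\cup\{g'(\lambda x)<\frac12\}$, which has finite measure. They tend to zero pointwise, because $g=\phi(0)$ on $\{g'=0\}$. This proves \eqref{eq:infrep}.
\smallskip

\noindent Step 2: We claim that $0$ is in the relative interior of $\operatorname{conv}\{b_i:i\in\N\}$. If not, proper separation \cite[Theorem~11.3]{rock} gives $\lambda$ with $\lambda b_i\geq0$ for all $i$ and $\lambda b_i>0$ for some $i$. By \eqref{eq:infrep}, for all $s>0$,
\[
0\leq\frac{\lu(s\lambda)}s=\lambda b-\frac s2\lambda c\lambda^\top+\int\Bigl(\frac{g(s\lambda x)}s-\lambda h(x)\Bigr)F(\d x).
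\]
As $s\uparrow\infty$, the ratio $g(sw)/s$ decreases to $0$ for $w\geq0$ and to $-\infty$ for $w<0$. By monotone convergence, $\lambda$ satisfies the premise of \eqref{eq:NA}. The conclusion of \eqref{eq:NA} then gives $\lambda b_i=0$ for all $i$, a contradiction.
\smallskip

\noindent Step 3: Define
\[
\Lambda(u)=\inf\Bigl\{\sum p_iH_i:\sum p_ib_i=u\Bigr\},
\]
where $p$ ranges over finitely supported probability vectors. This is a non-negative convex function with domain $\operatorname{conv}\{b_i\}$. By Step~2 and \cite[Theorem~23.4]{rock}, it has a subgradient $-\hl$ at $0$. Thus $\Lambda(0)\leq\hl b_i+H_i$ for all $i$, and $\Lambda(0)\leq\lu(\hl)$ by \eqref{eq:infrep}. On the other hand, \eqref{eq:infrep} gives $\lu\leq\Lambda(0)$ everywhere. Hence $\max\lu=\lu(\hl)=\Lambda(0)<\infty$.

Choose $p$ with $\sum p_ib_i=0$ and $\sum p_iH_i\leq\Lambda(0)+\eps$. By convexity, $(\beta,Y)=\sum p_i(\beta_i,Y_i)$ has the required properties.
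\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:local}]
Pointwise, Lemma~\ref{L:triplet} yields $\hl$, as well as $(\beta,Y)$ on $\{\Delta A=0\}$.

On $\{\Delta A>0\}$, let $F'$ be the image of $G$ under $x\mapsto(x,-1)\in\R^{d+1}$. Put $c'=0$ and $b'=(0,1)+\int h\,\d F'$, with $h$ the truncation on $\R^{d+1}$. The local expected utility of this triplet at $(\lambda,\eta)$ is $\eta+\int g(\lambda x-\eta)G(\d x)$. For this triplet, the premise of \eqref{eq:NA} says that $\lambda x\geq\eta\geq0$ for $G$-almost all $x$. Assumption~\ref{A:NA} then forces $\lambda x=0$ for $G$-almost all $x$, and so $\eta=0$. Hence $(b',c',F')$ satisfies \eqref{eq:NA}. Apply Lemma~\ref{L:triplet} to it with tolerance $\eps\Delta A$. This shows $\kappa<\infty$ and gives (2), because the drift condition now reads $(0,1)+\int(x,-1)Y(x)G(\d x)=0$.

The coefficients $b_i$ and $H_i$ are predictable, and the finitely supported probability vectors form a Borel subset of $\ell^1$. The measurable projection and selection theorems therefore provide $\tk$, $\kappa$, $\hl$, and $p$ that are measurable for the $(\P\otimes A)$-completion of the predictable $\sigma$-algebra. We take predictable versions. For independent increments the same argument is carried out on $[0,T]$.
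\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:KK}]
Only points with $\Delta A>0$ need attention. Fix one and put $u=\tk\Delta A$. The function $f(\eta)=\sup_\lambda\{\eta+\int g(\lambda x-\eta)G(\d x)\}$ is concave, with $f(0)\geq0$ and $\sup f=\kappa\Delta A$. Inequality \eqref{eq:above} with $I=[\frac12,2]$ gives
\[
f(\eta)\leq\eta+g(-\eta)+\mu_2u\leq\mu_2u,\qquad\eta\in[\phi'(\tfrac12),\phi'(2)].
\]
At both endpoints of this interval $\eta+g(-\eta)<0$. Hence $f$ is negative there if $u\leq u_0$, for a suitable $u_0>0$. By concavity, $f$ is then negative outside the interval, and so $\sup f\leq\mu_2u$.

On a path with $\tK_T<\infty$ there are only finitely many times with $\tk\Delta A>u_0$, and $\kappa$ is finite at each of them. Thus $K_T<\infty$ on that path. The reverse inclusion follows from $\tk\leq\kappa$.
\end{proof}

\section{From local to global value}\label{appx:C}

\begin{proof}[Proof of Theorem~\ref{T:bounds}\ref{upper}]
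Step 1: Fix $\eps>0$ and take $(\beta,Y)$ from Proposition~\ref{P:local}. The non-decreasing process
\[
\Xi=\tfrac12(\beta^\top c\beta)\sint A+\sum_{t\leq\cdot}\phi(Y_t(\Delta R_t))
\]
has a compensator $H$ with $\d H\leq\d K+\eps\,\d A$. In particular, $H_T\leq k+\eps$ and $\Xi_T$ is integrable.

The thin process $Y(\Delta R)-1$ has predictable projection zero. The square root of the sum of its squares is integrable, because $(y-1)^2\wedge|y-1|\leq C\phi(y)$. By \cite[I.4.56]{js}, there is a local martingale $N$ with $N_0=0$, continuous part $\beta^\top\sint R^c$, and jumps $\Delta N=Y(\Delta R)-1>-1$. Set $Z=\Exp(N)>0$.
\smallskip

\noindent Step 2: Suppose that $\psi\geq0$ is convex, is $C^2$ on $(0,\infty)$, and satisfies $\delta_\psi(z,y)\leq\gamma\psi(z)\phi(y)$ for a constant $\gamma>0$. Letting $y\to1$ shows that $z^2\psi''(z)\leq\gamma\psi(z)$. It\^o's formula gives
\begin{equation}\label{eq:itoZ}
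\psi(Z)=\psi(1)+\psi'(Z_-)\sint Z+\tfrac12Z_-^2\psi''(Z_-)\sint[N,N]^c+\sum_{t\leq\cdot}\delta_\psi(Z_{t-},1+\Delta N_t).
\end{equation}
The increments of the last two terms together are dominated by those of $\gamma\psi(Z_-)\sint\Xi$. Hence $\psi(Z)-\gamma\psi(Z_-)\sint H$ is a local martingale minus a non-decreasing process. Integration by parts yields
\begin{equation}\label{eq:super}
\frac{\psi(Z)}{\Exp(\gamma H)}=\psi(1)+\frac1{\Exp(\gamma H)}\sint\bigl(\psi(Z)-\gamma\psi(Z_-)\sint H\bigr),
\end{equation}
so this non-negative process is a supermartingale.

Take $\psi$ from Lemma~\ref{L:smooth}. Then $\E[\psi(Z_\tau)]\leq\psi(1)\e^{C(k+\eps)}$ for all stopping times $\tau\leq T$. Since $\psi$ is superlinear, $Z$ is a uniformly integrable martingale. Define $\Q\sim\P$ by $\d\Q/\d\P=Z_T$. The second inequality of Lemma~\ref{L:smooth} gives, after enlarging $C$,
\[
D(\Q)\leq C\bigl(\E[\psi(Z_T)]-\psi(1)\bigr)\leq\e^{C(k+\eps)}-1.
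\]
For later use, the same argument applied to $\Exp(N-N^t)$ shows that
\begin{equation}\label{eq:RH}
\E[\bphi(Z_T/Z_t)\,|\,\mathcal F_t]\leq\psi(1)\e^{C(k+\eps)},\qquad t\in[0,T].
\end{equation}

\noindent Step 3: Let $\mu^R$ be the jump measure of $R$ and $\nu^R$ its compensator. Then
\[
R+[R,N]=R^c+h*(\mu^R-\nu^R)+(b+c\beta)\sint A+(xY-h)*\mu^R.
\]
Put $\Sigma_n=\{\int|xY-h|\,\d F\leq n\}$. By Proposition~\ref{P:local}, $\ind{\Sigma_n}\sint(R+[R,N])$ is a $\P$-local martingale. By the product rule so is $Z(\ind{\Sigma_n}\sint R)$, which means that $\ind{\Sigma_n}\sint R$ is a $\Q$-local martingale. Thus $\Q\in\cM$. Lemma~\ref{L:basic}\ref{basic2} and $\eps\downarrow0$ give the asserted inequalities.

If $R$ has independent increments, then $\beta$ and $Y$ are deterministic. By Girsanov's theorem \cite[III.3.24]{js}, so are the $\Q$-characteristics of $R$.
\end{proof}

The lower bound is obtained from a feedback strategy that trades only while wealth lies in a compact set, on which \eqref{eq:below} is available.

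\begin{proof}[Proof of Theorem~\ref{T:bounds}\ref{lower}]
Step 1: Let $m(z)=2z-1-\phi(z)/(2a)$. The set $I=\{m\geq0\}$ is a compact subset of $(0,\infty)$, and $\bar m=\max m\geq1$. Take $\mu_1$ from Lemma~\ref{L:compare} and put $\eps=\eps_a=\mu_1/(2\bar m)$. For $\rho\in[0,a]$, write $\alpha=1-\rho/(2a)\in[\frac12,1]$ and define
\[
U(\rho,x)=\inf_{z\geq0}\{xz+\phi(z)+\rho m(z)\}=\alpha\,g\Bigl(\frac{x+2\rho}\alpha\Bigr)-\rho.
\]
The function $U$ is jointly concave and $C^1$. With $z=z(\rho,x)=g'((x+2\rho)/\alpha)$, it satisfies
\begin{equation}\label{eq:U}
U_x=z,\qquad U_\rho=m(z),\qquad U(\rho,-2\rho)=-\rho,\qquad U(\rho,x)\leq\phi(0)\wedge\bigl(g(x)+\bar m\rho\bigr).
\end{equation}

Let $\sigma(\rho,x)=\eps m^+(z)/z$, understood as $0$ for $z\notin I$. This function is bounded, and it is Lipschitz in $x$ uniformly in $\rho$. It vanishes for $|x|\geq x_*$, for some $x_*>2a$, and $U$ is $C^2$ near its support. Inequality \eqref{eq:below} with $\mu=\eps m^+(z)/\alpha\leq\mu_1$ gives
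\begin{equation}\label{eq:Ujump}
U(\rho,x+\sigma s)-U(\rho,x)\geq\eps m^+(z)\,g(s),\qquad s\in\R.
\end{equation}
Expanding both sides at $s=0$, we get
\begin{equation}\label{eq:Udiff}
\sigma U_x=\eps m^+(z),\qquad\sigma^2U_{xx}\geq-\eps m^+(z).
\end{equation}

\noindent Step 2: For $n\in\N$, let
\[
\Sigma_n=\Bigl\{|\hl|+\tk+\int\Phi(|\hl x|)\ind{\hl x<-1}F(\d x)\leq n\Bigr\}.
\]
These sets exhaust $\Omega\times[0,T]$ up to a null set, because $\lu(\hl)$ is finite. Put $\lambda=\hl\ind{\Sigma_n}$ and $X=\lambda\sint R$. By \eqref{eq:drift}, the process $g\circ X$ is special with compensator $\tK^n=(\tk\ind{\Sigma_n})\sint A$.

Set $\rho_0=a\wedge(\eps\essinf\tK_T)$ and $\rho_t=(\rho_0-\eps\tK^n_t)^+$. The equation
\[
W=-2\rho_0+\sigma(\rho,W_-)\sint X
\]
has a bounded, predictable, Lipschitz coefficient, and hence a unique solution \cite[Chapitre~XIV]{jacod}. The strategy $\vartheta=\sigma(\rho,W_-)\lambda$ has gain $W+2\rho_0$. The process $W$ stays constant once it is below $-x_*$, so
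\[
L^\vartheta\leq x_*+\|\sigma\|_\infty\sup_{t\leq T}(\Delta X_t)^-.
\]
Since $\E[\sum_{t}\Phi(|\Delta X_t|)\ind{\Delta X_t<-1}]\leq n$, it follows that $\vartheta\in\Theta$.
\smallskip

\noindent Step 3: The derivative $g'$ is continuous, monotone, and $C^1$ off at most one point, so it is locally absolutely continuous. It\^o's formula therefore applies to $g$ \cite[Theorem~IV.71]{protter}, and by the product rule it applies to $U$. Splitting each jump into a move of $\rho$ followed by a move of $W$, we obtain
\begin{align*}
U(\rho,W)={}&-\rho_0+U_\rho\sint\rho^c+\sum\bigl(U(\rho,W_-)-U(\rho_-,W_-)\bigr)\\
&+U_x\sint W+\tfrac12U_{xx}\sint[W,W]^c+\sum\bigl(U(\rho,W)-U(\rho,W_-)-U_x\Delta W\bigr).
\end{align*}
Here $\rho^c$ is the continuous part of $\rho$. All derivatives, and $z$ below, are evaluated at $(\rho,W_-)$.

By concavity and $\Delta\rho\leq0$, each summand in the first line is at least $m(z)\Delta\rho\geq m^+(z)\Delta\rho$. Since $-\eps\,\d\tK^n\leq\d\rho\leq0$, the first line is at least $-\rho_0-\eps m^+(z)\sint\tK^n$. By \eqref{eq:Ujump} and \eqref{eq:Udiff}, the second line is at least $\eps m^+(z)\sint(g\circ X)$. Therefore
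\[
\phi(0)\geq U(\rho,W)\geq-\rho_0+\eps m^+(z)\sint(g\circ X-\tK^n).
\]
The last integral is a local martingale bounded above, hence a submartingale. Thus $\E[U(\rho_T,W_T)]\geq-\rho_0$. By \eqref{eq:U},
\[
v\geq V(W_T+2\rho_0)\geq2\rho_0+\E[g(W_T)]\geq\rho_0-\bar m\,\E\bigl[(\rho_0-\eps\tK^n_T)^+\bigr].
\]
As $n\to\infty$, we have $\eps\tK^n_T\uparrow\eps\tK_T\geq\rho_0$, so the last expectation tends to zero.
\end{proof}

\section{Optimal portfolios}\label{appx:D}
We use the following consequence of \cite[Theorem~D]{ds}. That theorem is stated for local martingales on $[0,\infty)$. It applies here because a $\sigma$-martingale is the integral of a strictly positive predictable process against a martingale, and because all processes can be extended constantly beyond $T$.

\begin{theorem}[Delbaen and Schachermayer]\label{T:DS}
Let $R$ be a $\Q$-$\sigma$-martingale and $1\leq w\in L^1(\Q)$. Suppose that $\vartheta^n\in L(R)$ satisfy $L^{\vartheta^n}\leq w$. Then there are $\tilde\vartheta^n\in\operatorname{conv}\{\vartheta^n,\vartheta^{n+1},\ldots\}$ and $\vartheta\in L(R)$ such that $L^\vartheta\leq w$, the sequence $\tilde\vartheta^n\sint R_T$ converges almost surely, and its limit is at most $\vartheta\sint R_T$.
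\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:exist}]
Let $K_T\leq k$, and take $\Q$ and $Z$ from the proof of Theorem~\ref{T:bounds}\ref{upper} with $\eps=1$. In this proof, constants depend only on $\phi$ and $k$. We write $\E_t$ for conditional expectation given $\mathcal F_t$. Define the concave functional
\[
J(\eta,\vartheta)=\eta+\E[g(\vartheta\sint R_T-\eta)].
\]
For $1\leq w\in L^1(\Q)$, let $\Theta_w=\{\vartheta\in L(R):L^\vartheta\leq w\}$. We first optimize over $\Theta_w$, and then show that the loss of the optimizer is bounded uniformly in $w$.
\smallskip

\noindent Step 1: Let $\vartheta\in\Theta_w$ and $\xi=\vartheta\sint R-\eta$. For $y\geq0$ one has $g(\xi_T)\leq\xi_TyZ_T/Z_t+\phi(yZ_T/Z_t)$. Lemma~\ref{L:basic}\ref{basic2}, \eqref{S}, and \eqref{eq:RH} therefore give
\begin{equation}\label{eq:cond}
\E_t[g(\xi_T)]\leq y\xi_t+C\bphi(y),\qquad y\geq0,\ t\in[0,T].
\end{equation}
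Taking $t=0$ and $y\in\{0,2\}$ shows that $J(\eta,\vartheta)\geq0$ implies $|\eta|\leq C$.

Since $J(0,0)=0$, there is a maximizing sequence for $J$ on $\R\times\Theta_w$ whose first components converge. Forward convex combinations of it are again maximizing. As $g$ is continuous, non-decreasing, and bounded above, Theorem~\ref{T:DS} and Fatou's lemma yield a maximizer $(\eta^w,\vartheta^w)$, and $|\eta^w|\leq C$.
\smallskip

\noindent Step 2: Let $\xi=\vartheta^w\sint R-\eta^w$ and $M_T=g'(\xi_T)$. Then $g(\xi_T)$ is integrable and
\begin{equation}\label{eq:fenchel}
g(\xi_T)=M_T\xi_T+\phi(M_T).
\end{equation}
Fix $t$ and a set $B\in\mathcal F_t$ on which $\xi_t$ is bounded. For $s\in(0,1]$, the strategy $\vartheta^w(1-s\ind{B\times(t,T]})$ belongs to $\Theta_w$. By optimality,
\[
\ind{B}\,\frac{g(\xi_T+s(\xi_t-\xi_T))-g(\xi_T)}s
\]
has non-positive expectation. This quotient is integrable for $s=1$, and it increases to $\ind{B}M_T(\xi_t-\xi_T)$ as $s\downarrow0$. Hence the limit is integrable and
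\begin{equation}\label{eq:foc}
\E[\ind{B}M_T(\xi_t-\xi_T)]\leq0.
\end{equation}

For $t=0$ and $B=\Omega$, \eqref{eq:fenchel} and \eqref{eq:foc} give $\E[\phi(M_T)-\eta^wM_T]\leq\phi(0)$. Since $\phi$ is superlinear and $|\eta^w|\leq C$, it follows that $\E[\phi(M_T)]\leq C$. In particular, $M_T$ and $M_T\xi_T$ are integrable.

Let $M$ be the c\`adl\`ag martingale closed by $M_T$. Combining \eqref{eq:foc}, \eqref{eq:fenchel}, and \eqref{eq:cond}, we find
\[
M_t\xi_t\leq\E_t[M_T\xi_T]\leq\E_t[g(\xi_T)]\leq y\xi_t+C\bphi(y).
\]
By right-continuity in $t$ and continuity in $y$, almost surely
\[
(y-M_t)(-\xi_t)\leq C\bphi(y)\qquad\text{for all }t\in[0,T]\text{ and }y\geq0.
\]
Choose $y=2M^*$, where $M^*=1\vee\sup_tM_t$. Condition \eqref{S} and the inequality $\phi(y)\leq y\phi'(y)$, $y\geq1$, yield
\begin{equation}\label{eq:loss}
L^{\vartheta^w}\leq|\eta^w|+C\frac{\bphi(2M^*)}{M^*}\leq C\bigl(1+\phi'(M^*)\bigr).
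\end{equation}

\noindent Step 3: For $y\geq1$ one has $\Phi(\phi'(y))=y\phi'(y)-\phi(y)=\int_1^yz\phi''(z)\,\d z$. Put $\zeta_n=\phi'(M^*\wedge n)$. Doob's inequality $z\P[M^*>z]\leq\E[M_T\ind{M^*>z}]$, $z\geq1$, Fubini's theorem, and \eqref{eq:young} give
\[
\E[\Phi(\zeta_n)]\leq\E[M_T\zeta_n]\leq\tfrac12\E[\phi(2M_T)]+\tfrac12\E[\Phi(\zeta_n)].
\]
Letting $n\to\infty$ and using \eqref{S}, we obtain $\E[\Phi(\phi'(M^*))]\leq C$. By \eqref{eq:loss} and convexity of $\Phi$, there is $\eps_0>0$, not depending on $w$, such that
\begin{equation}\label{eq:uniform}
\E[\Phi(\eps_0L^{\vartheta^w})]\leq C.
\end{equation}
In particular, $\vartheta^w\in\Theta$.
\smallskip

\noindent Step 4: For every event $B$ and every $y>0$, \eqref{eq:young} and \eqref{eq:uniform} imply
\[
\eps_0\E^\Q[L^{\vartheta^w}\ind{B}]\leq\frac{C+\E[\phi(yZ_T)\ind{B}]}y.
\]
Here $\phi(yZ_T)$ is integrable by \eqref{S}. Hence the family $(L^{\vartheta^w})_w$ is uniformly integrable under $\Q$.

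Choose $\vartheta^n\in\Theta$ with $V(\vartheta^n\sint R_T)\to v$, and put $w_n=1\vee L^{\vartheta^n}\in L^1(\Q)$. Then $J(\eta^{w_n},\vartheta^{w_n})\geq V(\vartheta^n\sint R_T)$. By the Dunford--Pettis and Mazur theorems, suitable forward convex combinations of $L^{\vartheta^{w_n}}$ converge in $L^1(\Q)$. A subsequence of them is dominated by a single $w$ with $1\leq w\in L^1(\Q)$. The corresponding combinations of $(\eta^{w_n},\vartheta^{w_n})$ lie in $\R\times\Theta_w$. By concavity, $J(\eta^w,\vartheta^w)\geq v$. Since $\vartheta^w$ is admissible, it is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Both $K_T$ and $\tK_T$ are deterministic. If \ref{m1} holds, then $K_T<\infty$ by Lemma~\ref{L:KK}. Theorems~\ref{T:exist} and \ref{T:bounds}\ref{upper} then give \ref{m3} and \ref{m4}. Each of these implies \ref{m2} by Lemma~\ref{L:basic}. Theorem~\ref{T:bounds}\ref{lower} with $a>v$ shows that \ref{m2} implies \ref{m1}.

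Suppose now that $v=\infty$. Choose $(\eta_n,\tilde\vartheta^n)\in\R\times\Theta$ with $\eta_n+\E[g(\tilde\vartheta^n\sint R_T-\eta_n)]\geq n+\phi(0)$. Then $\eta_n\geq n$. Put $\vartheta^n=\tilde\vartheta^n/\eta_n$ and $\zeta_n=(1-\vartheta^n\sint R_T)^+$. Since $g(x)\leq\phi(0)-\Phi(x^-)$, we have $\E[\Phi(\eta_n\zeta_n)]\leq\eta_n$.

Fix $x_0>0$ and $\gamma\geq1$. For $x\geq x_0$ and $y=g'(-x)\geq1$, one has $0\leq\Phi(x)=xy-\phi(y)$, and hence $\bphi(y)\leq(1+1/x_0)xy$. By \eqref{eq:young} and \eqref{S},
\[
\Phi(sx)\geq2\gamma sxy-\phi(2\gamma y)\geq xy\bigl(2\gamma s-C\bphi(2\gamma)(1+1/x_0)\bigr)\geq\gamma s\,\Phi(x)
\]
for all $s$ above a threshold that does not depend on $x\geq x_0$. Apply this with $x=a\zeta_n$ and $s=\eta_n/a$. For large $n$,
\[
\E[\Phi(a\zeta_n)]\leq\Phi(x_0)+\frac a{\gamma\eta_n}\E[\Phi(\eta_n\zeta_n)]\leq\Phi(x_0)+\frac a\gamma.
\]
As $x_0$ and $\gamma$ were arbitrary, \eqref{eq:lunch} follows.
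\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Let $C_0=\sup_yy/\bphi(y)\in[1,\infty)$ and $\eps_n=2^{-n}/C_0$, $n\geq1$. Since \eqref{S} fails, there are $y_n,y_n'\geq0$ with
\[
\bphi(y_ny_n')>n\eps_n^{-2}\bphi(0)\bphi(y_n)\bphi(y_n').
\]
Both numbers exceed $1$. Indeed, for $y\leq1$ convexity gives $\bphi(yy')\leq\bphi(0)\vee\bphi(y')\leq\bphi(0)\bphi(y')$. Put $p_n=\eps_n/\bphi(y_n)$ and $p_n'=\eps_n/\bphi(y_n')$, so that $p_ny_n$ and $p_n'y_n'$ are at most $2^{-n}$.

Fix dates $0<t_1<t_2<\cdots<T$. Let $R$ consist of independent binomial steps, with parameters $(p_n,y_n)$ at $t_{2n-1}$ and $(p_n',y_n')$ at $t_{2n}$, in its natural filtration. Denote their densities by $Z_n$ and $Z_n'$. The product of the one-step martingale measures is equivalent to $\P$ by Kakutani's theorem, since $\sum_n(p_ny_n+p_n'y_n')<\infty$. The process $R$ has integrable variation under both measures and is a martingale under the product measure. Assumption~\ref{A:NA} holds because every step takes both signs.

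Off its rare event, $Z_n$ lies in $[1-p_ny_n,1]$. As $\phi(1-s)\leq s\phi(0)$ for $s\in[0,1]$, we get
\[
\E[\phi(Z_n)]\leq\eps_n+2^{-n}\phi(0),
\]
and likewise for $Z_n'$. Hence $\tK_T\leq K_T<\infty$ by \eqref{eq:binomial}. Trading only at $t_{2n-1}$ and $t_{2n}$, we obtain from Lemma~\ref{L:basic}\ref{basic3} that
\[
v\geq\E[\phi(Z_nZ_n')]\geq p_np_n'\phi(y_ny_n')\geq n-1.
\]
Thus $v=\infty$. Conditions \ref{m3} and \ref{m4} fail by Lemma~\ref{L:basic}, which does not use \eqref{S}.
\end{proof}

\section{Explicit solutions}\label{appx:E}

\begin{proof}[Proof of Theorem~\ref{T:explicit}]
For $q>1$ one has $g'(x)=((1-rx)^+)^{1/r}$, and for $q=1$ one has $g'(x)=\e^{-x}$. In both cases $1-qg=(g')^q$. Note that $K_T\leq\Gamma$ is bounded.
\smallskip

\noindent Step 1: For $q>1$ and $\eta>-1/r$, put $\chi(\eta)=(1+r\eta)^{q/r}$. For $q=1$ and $\eta\in\R$, put $\chi(\eta)=\e^\eta$. Then
\begin{equation}\label{eq:scale}
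1-qg\bigl((1+r\eta)x-\eta\bigr)=\chi(\eta)\bigl(1-qg(x)\bigr).
\end{equation}
For $\ell\in[0,1]$, elementary calculus gives
\begin{equation}\label{eq:onedim}
\sup_\eta\Bigl\{\eta+\frac{1-\chi(\eta)\ell}q\Bigr\}=\frac{\ell^{-r}-1}{qr}\quad\text{if }q>1,\qquad\text{and}\quad-\log\ell\quad\text{if }q=1.
\end{equation}
For $\ell>0$ the supremum is attained, and the maximizer satisfies $1+r\eta=\ell^{-r}$. For $q>1$, values $\eta\leq-1/r$ play no role in the definition of $\kappa$, because $\eta+1/q<0$ there.

By \eqref{eq:scale}, the jump $\Delta K$ therefore equals \eqref{eq:onedim} with $\ell=1-q\Delta\tK$. This $\ell$ is positive since $\Delta K<\infty$. The continuous parts of $K$ and $\tK$ agree. Hence the positive non-increasing process $\Pi=\Exp(-q\tK)$ satisfies $\Pi^{-r}=\Exp(qrK)$ if $q>1$, and $-\log\Pi=K$ if $q=1$. In particular, $\Pi_T$ is a positive constant, and $\Gamma$ equals \eqref{eq:onedim} with $\ell=\Pi_T$.
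\smallskip

\noindent Step 2: Take $Z$, $H$, and $\Q$ from the proof of Theorem~\ref{T:bounds}\ref{upper}. For $q>1$, the function $\psi=\id^q$ satisfies $\delta_\psi(z,y)=qr\psi(z)\phi(y)$. The supermartingale \eqref{eq:super} yields
\[
1+qrD(\Q)=\E[Z_T^q]\leq(1+qr\Gamma)\e^{qr\eps}.
\]
For $q=1$, one has $\delta_\phi(z,y)=z\phi(y)$. By \eqref{eq:itoZ}, $\phi(Z)-Z_-\sint H$ is then a local martingale. Since $H$ is predictable, Fatou's lemma gives
\[
D(\Q)\leq\E[Z_-\sint H_T]=\E[Z_TH_T]\leq\Gamma+\eps.
\]
In both cases $v\leq\inf_{\cM}D\leq\Gamma$.
\smallskip

\noindent Step 3: Let $j(w)=2g(w/2)-g(w)$. This function is continuous and positive off $0$. It behaves like $w^2/4$ at $0$, tends to $1/q$ at $\infty$, and is comparable to $|g|$ at $-\infty$. Consequently,
\[
w^2\wedge1+|g(w)-w\ind{|w|\leq1}|\leq Cj(w),\qquad w\in\R.
\]
Optimality of $\hl$ gives
\[
\tfrac14\hl c\hl^\top+\int j(\hl x)F(\d x)=2\lu(\hl/2)-\lu(\hl)\leq\tk.
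\]
It follows that $\int|g(\hl x)|\ind{|\hl x|>1}F(\d x)\leq C\tk$. Using $\lu(\hl)=\tk$ once more, we also get
\[
\hl c\hl^\top+\int\bigl((\hl x)^2\wedge1\bigr)F(\d x)+\Bigl|\hl b+\int\bigl(\hl x\ind{|\hl x|\leq1}-\hl h(x)\bigr)F(\d x)\Bigr|\leq C\tk.
\]
A predictable process belongs to $L(R)$ if and only if the corresponding left-hand side integrates $A$; see \cite[III.6.30]{js} in the form given in \cite[Appendix~H]{crs}. Thus $X=\hl\sint R$ is well defined. By \eqref{eq:drift}, $g\circ X$ is special with compensator $\tK$.
\smallskip

\noindent Step 4: Let $W=\Exp(-((r\id)\wedge1)\circ X)_-\sint X$ and $M=g'(W)$. For $q=1$ this means $W=X$. For $q>1$, the process $1-rW$ is $\Exp(-rX)$ stopped at the first time that $r\Delta X\geq1$. In both cases the product formula for stochastic exponentials gives
\[
M=\Exp\bigl((g'-1)\circ X\bigr),\qquad1-qg(W)=M^q=\Exp(-qg\circ X).
\]
Recall that $\Exp(S)/\Exp(B)$ is a local martingale whenever $S$ is special with compensator $B$ and $\Delta B>-1$. Hence $M^q/\Pi$ is a non-negative local martingale. It follows that $\E[M_T^q]\leq\Pi_T$, and that $\E[M_\tau^q]\leq1$ for all stopping times $\tau\leq T$.

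We next check that $W$ is the gain of an admissible strategy. For $q=1$, the maximal inequality for non-negative supermartingales gives $\E[\sup_t\e^{-W_t/2}]<\infty$, as required.

For $q>1$, the bounds in Step~3 and the polynomial growth of $g$ allow $s\mapsto\lu(s\hl)$ to be differentiated under the integral at $s=1$. The derivative vanishes by optimality. By \eqref{eq:drift}, $(\id g')\circ X$ is therefore a local martingale. Since $g'-1=-qg+r\id g'$, the process $(g'-1)\circ X$ is special with compensator $-q\tK$. Thus $M/\Pi$ is a local martingale, and its values at stopping times are bounded in $L^q$. Doob's inequality gives $\sup_tM_t\in L^q$. As $q\Phi(W^-)\leq M^q$, admissibility follows.

Finally, let $\eta$ be the maximizer in \eqref{eq:onedim} for $\ell=\Pi_T$, so that $1+r\eta=1+qr\Gamma$. By \eqref{eq:scale},
\[
V\bigl((1+r\eta)W_T\bigr)\geq\eta+\frac{1-\chi(\eta)\E[M_T^q]}q\geq\eta+\frac{1-\chi(\eta)\Pi_T}q=\Gamma.
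\]
Together with Steps~1 and 2, this proves all assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rigid}]
The densities of binomial steps include, in law, all positive two-valued random variables with mean $1$. Fix one such $Z_1$ and set $\psi(y)=\E[\phi(Z_1y)]$. By \eqref{eq:binomial} and the hypothesis, there is a function $f$ such that
\[
\E[\psi(Z_2)]-\psi(1)=f\bigl(\E[\phi(Z_2)]\bigr)
\]
for all binomial densities $Z_2$. Let $Z_2$ have parameters $(p,y)$ with $y\neq1$, and let $p\downarrow0$. Then
\[
\E[\phi(Z_2)]=p\phi(y)+O(p^2),\qquad\E[\psi(Z_2)]-\psi(1)=p\delta_\psi(1,y)+O(p^2).
\]
The first quantity is continuous in $p$, so it takes all small positive values. Hence $\lim_{k\downarrow0}f(k)/k=\delta_\psi(1,y)/\phi(y)$, and this ratio does not depend on $y$. Differentiating twice gives $\psi''=\psi''(1)\phi''$.

In terms of the positive continuous function $u(y)=y^2\phi''(y)$, the last identity reads
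\[
\E\bigl[u(Z_1y)-u(Z_1)u(y)\bigr]=0,\qquad y>0.
\]
A function $\xi$ with $\E[\xi(Z_1)]=0$ for all such $Z_1$ satisfies $\xi(z_1)/(z_1-1)=\xi(z_2)/(z_2-1)$ whenever $z_1<1<z_2$. Therefore, for each $y$, the expression $u(zy)-u(z)u(y)$ is proportional to $z-1$. By symmetry in $y$ and $z$, there is a constant $\gamma$ with
\[
u(zy)=u(z)u(y)+\gamma(z-1)(y-1),\qquad y,z>0.
\]
Expanding $u((xy)z)=u((zy)x)$ with this rule yields
\[
\gamma(y-1)\bigl((x-1)(u(z)-1)-(z-1)(u(x)-1)\bigr)=0,\qquad x,y,z>0.
\]

If $\gamma\neq0$, then $u(z)=1+\theta(z-1)$ for some $\theta$. Since $\int_0^1u(z)z^{-1}\d z=\phi(0)<\infty$, we must have $\theta=1$. But then $u$ is multiplicative and $\gamma=0$, a contradiction. So $\gamma=0$, and continuity gives $u(y)=y^q$ for some $q\in\R$. Superlinearity of $\phi$ forces $q\geq1$, and $\phi(1)=\phi'(1)=0$ identifies $\phi$ as $\phi_q$.
\end{proof}

\end{document}
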